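\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{\bf A Short Convergence Proof and a Counterexample for Accelerated
Power Methods for Higher-order Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting distribution of a higher-order Markov chain is often computed by a
power iteration. Yu, Zhou and Lv accelerated this iteration by momentum and by
quadratic extrapolation, and stated three global convergence theorems. We replace
their analysis by a single estimate with a short self-contained proof. It gives
their first momentum theorem in a stronger form, and their second under the
parameter condition used in its original proof. Their principal theorem, on
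quadratic extrapolation, cannot be proved as stated because it is false: the
method can cycle on a positive tensor with three states, however small the
contraction factor is. We prove its conclusion under a condition on the
extrapolation weights, and also, under the original hypothesis alone, after adding
a parameter-free acceptance test to the method.
\end{abstract}

\section{Introduction}

In a Markov chain of order $m-1$ on $\langle n\rangle=\{1,\ldots,n\}$, the law of
the next state is determined by the last $m-1$ states $J=(i_2,\ldots,i_m)$. The
chain is described by a \emph{transition probability tensor}
$\mathcal P=(p_{iJ})$ of order $m\ge2$, that is, $p_{iJ}\ge0$ and
$\sum_i p_{iJ}=1$ for every $J$. Let $\Delta$ be the set of probability vectors in
$\mathbb R^n$ and write $x_J=x_{i_2}\cdots x_{i_m}$. Li and Ng \cite{LiNg} modeled
the limiting distribution by
\begin{equation}\label{model}
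x=F(x),\quad x\in\Delta,\qquad\text{where}\quad
F(x)_i=(\mathcal Px^{m-1})_i=\sum_J p_{iJ}x_J .
\end{equation}
Put
\[
\delta_m=\min_{S\subseteq\langle n\rangle}
\Big\{\min_J\sum_{i\in S}p_{iJ}+\min_J\sum_{i\notin S}p_{iJ}\Big\},
\qquad \eta_m=(m-1)(1-\delta_m).
\]
They showed that \eqref{model} has a unique solution, to which the power method
converges, if
\begin{equation}\label{H}
\delta_m>\frac{m-2}{m-1},\qquad\text{or equivalently}\qquad \eta_m<1 .
\end{equation}

Gleich, Lim and Yu \cite{GLY} studied related iterations for multilinear PageRank,
and Cipolla {\it et al.} \cite{CRT} accelerated them by extrapolation. For $m=3$,
Fasino and Tudisco \cite{FT} expressed the best Lipschitz constant of $F$ as an
ergodicity coefficient. Liu, Li and Vong \cite{LLV} analyzed relaxation methods
for \eqref{model}.

Yu, Zhou and Lv \cite{YZL} then introduced two momentum methods, HOPMM-I and
HOPMM-II, and a quadratic extrapolation method, QEHOPM. Their Theorems 1--3 assert
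convergence of these methods under \eqref{H}. The arguments, which are the only
ones for these statements known to us, import four lemmas from \cite{LiNg,LLV}
(existence, uniqueness, contraction and projection) and expand a separate error
recursion for each method. The principal statement, \cite[Theorem 3]{YZL}, is the
following.
\begin{quote}
(Q) \emph{Under \eqref{H}, for every $x_0\in\Delta$, some subsequence of the
QEHOPM iterates tends to the solution of \eqref{model}.}
\end{quote}
We do not prove (Q), since it is false. Our contributions are
\begin{itemize}
\item to prove one error estimate for all three methods, using no outside result
except Banach's fixed point theorem (Theorem \ref{thm:main});
\item to deduce \cite[Theorem 1]{YZL}, with linear convergence of the whole
sequence in place of convergence of a subsequence, and \cite[Theorem 2]{YZL}, with
a necessary correction of its printed parameter range (Theorem \ref{thm:mom});
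\item to disprove (Q) for every order $m\ge3$ and every extrapolation period
$N\ge3$, with $\eta_m$ as small as desired (Theorem \ref{thm:cycle});
\item to prove two corrected versions of (Q) (Theorem \ref{thm:qe}).
\end{itemize}

Comparable failures are known for Anderson acceleration. Mai and Johansson
\cite{MJ} found a contraction on which it approaches a cycle, and Quartz, Liu and
De Sterck \cite{QLD} showed that with memory at least two it can diverge for
arbitrarily small Lipschitz constants. Those examples concern a different
algorithm and maps that are not of the form \eqref{model}. Our two corrections
follow remedies from the same literature, namely nonnegative weights \cite{CK} and
residual safeguards \cite{ZOB,BL}.

Section 2 recalls the methods and Section 3 puts them in a common form. Section 4
contains the convergence proofs, Section 5 the counterexamples, and Section 6 a
summary.

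We end with notation. Inequalities, maxima and minima of vectors are entrywise,
$e_i$ is the $i$th unit vector, $F^j$ is the $j$th iterate of
$F:\Delta\to\Delta$, and $0^0=1$. We write $u_+=\max(u,0)$ and
$\proj(u)=u_+/\|u_+\|_1$. The convergence proof rests on the identity
\begin{equation}\label{half}
\|u\|_1=2\|u_+\|_1\qquad\text{whenever}\quad\textstyle\sum_i u_i=0 ,
\end{equation}
by which one-sided bounds suffice.

\section{The existing methods}

Each method of \cite{YZL} starts at $x_0\in\Delta$ and has a period $N$. It sets
$x_k=F(x_{k-1})$ if $N\nmid k$, and $x_k=\proj(\hat x_k)$ if $N\mid k$, with
$\hat x_k$ as below. Stopping tests are omitted, as the theorems concern infinite
sequences.

\medskip\noindent\textbf{HOPMM-I} ($\beta>0$, $N\ge2$; $N=3$ in \cite{YZL}):
\[
\hat x_k=F(x_{k-1})+\beta(x_{k-1}-x_{k-2}).
\]
\textbf{HOPMM-II} ($\eta>0$, $N\ge1$; $N=2$ in \cite{YZL}):
\[
\hat x_k=F(x_{k-1})+\eta\,(F(x_{k-1})-x_{k-1}).
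\]
\textbf{QEHOPM} ($N\ge3$; $N=4$ in \cite{YZL}) uses the extrapolation of Kamvar
{\it et al.} \cite{KHMG}. Let $z_j=F^j(x_{k-3})$ for $0\le j\le3$, let
$Y=(z_1-z_0\ \ z_2-z_0)$, and let $(\gamma_1,\gamma_2)^T=-Y^+(z_3-z_0)$, where
$Y^+$ is the pseudoinverse. With $\beta_0=\gamma_1+\gamma_2+1$ and
$\beta_1=\gamma_2+1$, set
\[
\hat x_k=\alpha_1z_3+\alpha_2z_2+\alpha_3z_1,\qquad
(\alpha_1,\alpha_2,\alpha_3)=\frac{(1,\beta_1,\beta_0)}{1+\beta_1+\beta_0}.
\]

\begin{remark}\label{rem:ls}
Let $u_j=z_{j+1}-z_j$. Then
$Y(\gamma_1,\gamma_2)^T+z_3-z_0=\beta_0u_0+\beta_1u_1+u_2$. So if $u_0,u_1$ are
linearly independent, $Y$ has full column rank and $(\beta_0,\beta_1)$ is the
unique minimizer of $\|\beta_0u_0+\beta_1u_1+u_2\|_2$.
\end{remark}

\section{Accelerated power methods in a common form}

Between two extrapolations only power steps occur. Hence, for $N\mid k$, each
method has
\begin{equation}\label{form}
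\hat x_k=\sum_{j=0}^N a_jF^j(x_{k-N}),\qquad \sum_{j=0}^N a_j=1,
\end{equation}
with real weights that may depend on $k$. The weights are zero except for
\[
\begin{array}{ll}
\text{HOPMM-I:} & (a_{N-2},a_{N-1},a_N)=(-\beta,\beta,1),\\
\text{HOPMM-II:}& (a_{N-1},a_N)=(-\eta,1+\eta),\\
\text{QEHOPM:}  & (a_{N-2},a_{N-1},a_N)=(\alpha_3,\alpha_2,\alpha_1).
\end{array}
\]

We also consider the following variant, in which $R(x)=\|F(x)-x\|_1$.

\medskip\noindent\textbf{Safeguarded QEHOPM.} If $N\mid k$, the vector $\hat x_k$
of QEHOPM is defined, and $R(\proj(\hat x_k))\le R(x_{k-1})$, set
$x_k=\proj(\hat x_k)$. In every other case set $x_k=F(x_{k-1})$.

\medskip
The test has no parameter. It costs an extra evaluation of $F$ only on rejection,
since on acceptance that value is the next iterate.

\section{Convergence analysis}

\begin{lemma}\label{lem}
For all $x,y\in\Delta$, $\|F(x)-F(y)\|_1\le\eta_m\|x-y\|_1$.
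\end{lemma}

\begin{proof}
Let $S=\{i:F(x)_i>F(y)_i\}$ and
$c_J=\sum_{i\in S}p_{iJ}-\min_K\sum_{i\in S}p_{iK}$. Since
$\sum_{i\in S}p_{iJ}=1-\sum_{i\notin S}p_{iJ}$, we have $0\le c_J\le1-\delta_m$.
Let $w=\min(x,y)$ and $t=\frac12\|x-y\|_1=1-\sum_iw_i$. Using \eqref{half},
$\sum_Jx_J=\sum_Jy_J$ and $w_J\le\min(x_J,y_J)$, we get
\begin{align*}
\tfrac12\|F(x)-F(y)\|_1=\sum_Jc_J(x_J-y_J)
&\le(1-\delta_m)\sum_J(x_J-w_J)\\
&=(1-\delta_m)\big(1-(1-t)^{m-1}\big)\le\eta_mt .\qedhere
\end{align*}
\end{proof}

In the rest of this section we assume \eqref{H}. By Banach's theorem,
\eqref{model} then has exactly one solution $\bar x$.

\begin{theorem}\label{thm:main}
If the weights in \eqref{form} satisfy $\sum_j|a_j|\eta_m^j\le\rho$ at every
extrapolation, then for every $x_0\in\Delta$,
\begin{equation}\label{bound}
\|x_{lN+r}-\bar x\|_1\le\rho^l\eta_m^r\|x_0-\bar x\|_1\qquad(l\ge0,\ 0\le r<N).
\end{equation}
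In particular, the whole sequence converges linearly to $\bar x$ if $\rho<1$.
\end{theorem}

\begin{proof}
Let $k$ be a positive multiple of $N$. The entries of $\hat x_k$ sum to $1$, so
$\|(\hat x_k)_+\|_1\ge1$ and $x_k\le(\hat x_k)_+$. As $\bar x\ge0$, this gives
$(x_k-\bar x)_+\le(\hat x_k-\bar x)_+$. By \eqref{half} and Lemma \ref{lem},
\[
\|x_k-\bar x\|_1\le\|\hat x_k-\bar x\|_1
\le\sum_j|a_j|\,\|F^j(x_{k-N})-\bar x\|_1\le\rho\,\|x_{k-N}-\bar x\|_1 .
\]
Apply this $l$ times, and then Lemma \ref{lem} $r$ times.
\end{proof}

\begin{remark}
Lemma \ref{lem} and the inequality for $\proj$ are known, and \cite{YZL} takes
them from \cite{LLV}. Our proof of the lemma merges two classical arguments, the
Markov--Dobrushin contraction and the maximal coupling bound for product measures
(see \cite{Kon}, and \cite{GLY,FT} for related estimates for tensors). The
inequality for $\proj$ is stated in \cite{YZL} for $\|\hat x_k\|_1=1$, which fails
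as soon as $\hat x_k$ has a negative entry. The proof above covers that case.
\end{remark}

\subsection{Convergence of HOPMM-I and HOPMM-II}

\begin{theorem}\label{thm:mom}
Assume \eqref{H} and let $x_0\in\Delta$.
\begin{itemize}
\item[(a)] If $0<\beta<1-\eta_m$, the HOPMM-I iterates converge linearly to
$\bar x$.
\item[(b)] For every $\eta>0$, the HOPMM-II iterates satisfy
\[
\|x_k-\bar x\|_1\le\epsilon_\eta^k\|x_0-\bar x\|_1,\qquad
\epsilon_\eta=(1+\eta)\eta_m+\eta .
\]
They converge linearly to $\bar x$ if $\eta<\frac{1-\eta_m}{1+\eta_m}$. For $N=2$
the weaker condition $(1+\eta)\eta_m<1$ suffices.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main}. In (a),
$\rho=\eta_m^{N-2}\big(\eta_m^2+\beta(1+\eta_m)\big)<1$. In (b),
$\rho=\eta_m^{N-1}\epsilon_\eta$ and $\eta_m\le\epsilon_\eta$, which gives the
bound. Finally, $\epsilon_\eta<1$ if $\eta<\frac{1-\eta_m}{1+\eta_m}$, and for
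$N=2$ we have $1-\rho=(1+\eta_m)\big(1-(1+\eta)\eta_m\big)$.
\end{proof}

\begin{remark}
Part (a) contains \cite[Theorem 1]{YZL}. The statement of \cite[Theorem 2]{YZL}
has the condition $\eta<\frac{1-\delta_m}{1+\delta_m}$, while its proof uses
$\eta<\frac{1-\eta_m}{1+\eta_m}$. Part (b) gives its error bound under either
condition and convergence under the second. The first is apparently a misprint; by
Section \ref{sec:mom} it does not imply convergence.
\end{remark}

\subsection{Convergence of QEHOPM}

The argument for (Q) in \cite{YZL} applies the triangle inequality with
$\alpha_i$ in place of $|\alpha_i|$, and so tacitly takes the weights to be
nonnegative. Part (a) below includes that case.

\begin{theorem}\label{thm:qe}
Assume \eqref{H} and let $x_0\in\Delta$.
\begin{itemize}
\item[(a)] The QEHOPM iterates converge linearly to $\bar x$ if, for some
$\rho<1$, the weights of every extrapolation are defined and satisfy
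\[
\eta_m^{N-2}\big(|\alpha_1|\eta_m^2+|\alpha_2|\eta_m+|\alpha_3|\big)\le\rho .
\]
Nonnegative weights satisfy this with $\rho=\eta_m^{N-2}$.
\item[(b)] With no condition on the weights, the safeguarded QEHOPM iterates
converge to $\bar x$, and
\[
\|x_k-\bar x\|_1\le\frac{\eta_m^{\,k-\lfloor k/N\rfloor}}{1-\eta_m}\,R(x_0).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Theorem \ref{thm:main} together with $\alpha_1+\alpha_2+\alpha_3=1$.
For (b), Lemma \ref{lem} gives $R(F(x))\le\eta_mR(x)$, and an accepted
extrapolation does not increase $R$. Thus
$R(x_k)\le\eta_m^{k-\lfloor k/N\rfloor}R(x_0)$. Now use
$\|x_k-\bar x\|_1\le R(x_k)+\eta_m\|x_k-\bar x\|_1$.
\end{proof}

\section{Counterexamples}

\subsection{A periodic orbit of QEHOPM}

The next theorem disproves (Q). It also shows that raising the threshold for
$\delta_m$ in \eqref{H} to any number below $1$ would not help.

\begin{theorem}\label{thm:cycle}
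Let $m\ge3$, $N\ge3$ and $0<\lambda\le\frac1{2m-1}$. There is a positive
transition probability tensor of order $m$ and dimension $3$, with
$\eta_m\le2(m-1)\lambda<1$, for which QEHOPM started at $x_0=e_1$ is well defined,
is $N$-periodic, and has no subsequence converging to the solution of
\eqref{model}.
\end{theorem}

\begin{proof}
\emph{The tensor.} Put
\[
\bar x=\tfrac13(1,1,1)^T,\qquad d=(3,-1,-2)^T,\qquad s=(1,-5,4)^T,
\]
\[
\sigma=\lambda^{N-3},\qquad \varepsilon=\frac{\lambda}{210},\qquad
c=\frac{(1+\lambda)^2\sigma}{1-\varepsilon\lambda^2\sigma^2}.
\]
Since $\lambda\le\frac15$, we have $(1+\lambda)\sigma<c<2$. Define the columns of
$\mathcal P$ by
\[
\mathcal P(:,i_2,\ldots,i_m)=(1-\lambda)\bar x+\lambda e_{i_2}
+\varepsilon s_{i_2}(s_{i_3}-c)\,d .
\]
Each column sums to $1$. Over any set $S$ of rows, the last term has a sum of
modulus at most $\varepsilon\cdot5\cdot7\cdot3=\lambda/2$. So all entries are at
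least $(1-\lambda)/3-\lambda/2>0$, and the sums over $S$ of any two columns differ
by at most $2\lambda$. The latter says that $1-\delta_m\le2\lambda$.

For $x\in\Delta$ we have
\begin{equation}\label{F}
F(x)-\bar x=\lambda(x-\bar x)+\varepsilon\,(s^Tx)(s^Tx-c)\,d .
\end{equation}
As $s^T\bar x=s^Td=0$, the vector $\bar x$ solves \eqref{model}, and
$s^TF(x)=\lambda s^Tx$. In particular $s^Tx_k=\lambda^k$ for $0\le k<N$.

\emph{The weights.} At the first extrapolation, $z_j=F^j(x_{N-3})$ satisfies
$s^Tz_j=\lambda^j\sigma$. Put $v_j=z_j-\bar x$, $u_j=z_{j+1}-z_j$ and
$g_j=\varepsilon\lambda^j\sigma(\lambda^j\sigma-c)$. By \eqref{F},
\begin{equation}\label{rec}
v_{j+1}-\lambda v_j=g_jd,\qquad u_{j+1}-\lambda u_j=(g_{j+1}-g_j)d .
\end{equation}
Here $g_1-g_0=\varepsilon\sigma(1-\lambda)\big(c-(1+\lambda)\sigma\big)>0$, so
$u_1-\lambda u_0$ is a nonzero multiple of $d$. Since $s^Tu_0\ne0=s^Td$, the
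vectors $u_0,u_1$ are independent. With $\nu=(g_2-g_1)/(g_1-g_0)$, \eqref{rec}
gives $u_2-\lambda u_1=\nu(u_1-\lambda u_0)$. The least squares problem of Remark
\ref{rem:ls} therefore has residual zero, and
\[
\beta_0=\lambda\nu,\qquad\beta_1=-\lambda-\nu,\qquad
1+\beta_1+\beta_0=(1-\lambda)(1-\nu).
\]

\emph{The extrapolated point.} Expanding the definition of $g_j$ gives
\begin{align*}
g_1^2-g_0g_2&=\varepsilon\sigma(1-\lambda)^2\cdot c\,\varepsilon\lambda^2\sigma^2,\\
2g_1-g_0-g_2&=\varepsilon\sigma(1-\lambda)^2\cdot\big(c-(1+\lambda)^2\sigma\big).
\end{align*}
By the choice of $c$ these two numbers are equal and positive. Dividing them by
$g_1-g_0$ yields $g_2-\nu g_1=1-\nu>0$. Hence $\hat x_N$ is defined, and by
\eqref{rec},
\[
\hat x_N-\bar x
=\frac{(v_3-\lambda v_2)-\nu(v_2-\lambda v_1)}{(1-\lambda)(1-\nu)}
=\frac{(g_2-\nu g_1)\,d}{(1-\lambda)(1-\nu)}=\frac{d}{1-\lambda}.
\]
The second and third entries of $\hat x_N$ are thus negative, and
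$x_N=\proj(\hat x_N)=e_1=x_0$. So the sequence is $N$-periodic. It satisfies
$s^Tx_k\ge\lambda^{N-1}$ for all $k$, whereas $s^T\bar x=0$.
\end{proof}

\begin{remark}
For the period $N=4$ of \cite{YZL}, take $m=3$ and $\lambda=\frac15$. Then
$\eta_3\le\frac45$ and $\hat x_4=\frac1{12}(49,-11,-26)^T$. The failure does not
depend on starting exactly at a vertex. Since $Y$ has full column rank and
$1+\beta_1+\beta_0\ne0$, the vector $\hat x_N$ is continuous in $x_0$ near $e_1$.
Every $x_0\in\Delta$ close enough to $e_1$ therefore gives $x_N=e_1$ and enters
the same cycle.
\end{remark}

\subsection{A periodic orbit of HOPMM-II}\label{sec:mom}

Let $m=n=N=2$, $\eta=\frac14$ and
\[
\mathcal P=\begin{pmatrix}0.1&0.9\\0.9&0.1\end{pmatrix}.
\]
Then $\delta_2=\frac15$, so \eqref{H} holds and
$\eta<\frac{1-\delta_2}{1+\delta_2}=\frac23$. From $x_0=(1,0)^T$ we get
$x_1=(0.1,0.9)^T$, $F(x_1)=(0.82,0.18)^T$ and $\hat x_2=(1,0)^T=x_0$. Thus the
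printed condition of \cite[Theorem 2]{YZL} does not ensure convergence. Since
$(1+\eta)\eta_2=1$ here, the last inequality in Theorem \ref{thm:mom}(b) must be
strict.

\section{Conclusion}

One estimate, Theorem \ref{thm:main}, gives the convergence of both momentum
methods of Yu, Zhou and Lv, and that of their quadratic extrapolation method when
its weights are controlled. For every order $m\ge3$, the unmodified extrapolation
method can cycle even when the power method is an arbitrarily strong contraction.
One comparison of residuals per period restores global linear convergence under
the condition of Li and Ng, and the method remains free of parameters.

\end{document}
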